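\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Exact Sampling on Stable Regions in Linear Expected Time for Renewal Processes with a Density Minorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Consider a stationary renewal process with i.i.d.\ marks, whose interarrival law has finite mean and dominates a multiple of Lebesgue measure on some interval. We give an algorithm that samples, without bias, the points of this process in any stable region, that is, any region containing finitely many points almost surely. We assume unit cost access to the underlying laws and to the region, including the quantile function of the time coordinate of its intensity. The expected cost is then at most a constant times one plus the expected number of points returned, which is the optimal order. Under the same assumptions, the steady state of the infinite server queue is sampled in time linear in the load whenever service times have finite mean, and its departures are sampled in linear time for every service law. Some smoothness is necessary: if the interarrival law is not spread out, no algorithm with this kind of access is exact on all stable regions.

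\section{Introduction}

Let $N$ be a two sided stationary renewal process with epochs $\dots<A_{-2}<A_{-1}<0<A_1<\dots$, and let its interarrival law $G$ on $(0,\infty)$ have mean $\mu<\infty$. Attach to the epochs i.i.d.\ real marks $V_n$ with law $F$, independent of $N$. The marked process $\cM=\{(A_n,V_n)\}$ has intensity measure
\[
\Lambda(dt,dv)=\mu^{-1}\,dt\,F(dv).
\]
Following Blanchet and Dong \cite{BD12}, we call a Borel set $\cB\subset\R^2$ \emph{stable} if $|\cM\cap\cB|<\infty$ almost surely.

Blanchet and Dong showed how to sample $\cM\cap\cB$ exactly when $\cB$ lies in $\mathcal{C}_\alpha=\{(t,v):|v|\ge|t|^\alpha\}$ and $E|V|^{1/\alpha}<\infty$. Their method generates every arrival between the origin and the farthest point of $\cM\cap\cB$. Its cost is therefore governed by the position of that point and not by the size of the output. For an infinite server queue whose service times have infinite variance, the expected cost is infinite, although the expected queue length may be finite.

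We remove both the restriction on the shape of the region and the excess cost. The price is a minorization of $G$ on one interval, which holds, for instance, if $G$ has a density that is continuous and positive at some point. The contributions are the following, with cost measured in the model of Section~\ref{sec:alg}.

i) Under this minorization, every stable region can be sampled exactly at expected cost $O(1+\Lambda(\cB))$, given the access to $\cB$ described in A3 below. The constant depends on neither $\cB$ nor $F$, and $G$ needs no moment beyond the first. See Theorem~\ref{thm:main}.

ii) Under the same minorization, the stationary GI/GI/$\infty$ queue with arrivals sped up by a factor $s\geq1$ can be sampled at expected cost $O(s)$. It suffices to know a bound on $EV^q$ for some $q>1$, or to have $EV<\infty$ and the equilibrium quantile function. Departures in a window can be sampled at linear cost for any service law. See Section~\ref{sec:inf}.

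iii) If $G$ is not spread out, no algorithm with such access is exact on all stable regions, whatever its cost. See Section~\ref{sec:nec}.

These are results about orders of growth. The constant given by the proof is large, and we make no claim about speed in practice.

\subsection*{Relevant literature}

The best running times known to us for the GI/GI/$\infty$ queue are those of \cite[Theorem 1]{BD15}, where $G$ need only have finite mean. The expected number of simulated arrivals there is $O(s^{q/(q-1)})$ if $EV^q<\infty$ for some $q>2$, and $O(s\log s)$ if $V$ has an exponential moment. Blanchet, Dong and Liu \cite[Section 4]{BDL} sample departures when $EV=\infty$, working out the case of Pareto service times with index in $(1/2,1)$. They too generate all arrivals back to the oldest relevant customer. These papers do not need our minorization, so they cover some interarrival laws that we do not.

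Several ingredients are borrowed. Regeneration by splitting is due to Athreya and Ney \cite{AN} and Nummelin \cite{Num}; we use the retrospective form of \cite{MTY}. Baccelli and Sodre \cite{BS} studied the graph $k\mapsto k+L_k$ for i.i.d.\ $L_k$, including its cut sites and its unique two sided path. Exploring a clan of ancestors is the method of Ferrari, Fern\'andez and Garcia \cite{FFG}. Growing an object from one of its points and correcting for multiplicity appears in \cite{KLM} and \cite{BK}. Bogachev, Nuermaimaiti and Voss \cite{BNV} sample infinitely many independent events with known summable probabilities by thinning a Poisson process. Our probabilities are unknown, so we combine that device with Huber's Bernoulli factory \cite{Hub}. The stability criterion in Theorem~\ref{thm:main}(a) is an analogue of the integral test of \cite{DK}.

To these we add a bound on the size of the clan that needs only a first moment (Lemma~\ref{lem:clan}), and a way to draw the clan without visiting the sites between its members.

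\section{Sampling from arbitrary stable regions}\label{sec:alg}

Write $p(t)=P((t,V)\in\cB)$, so that $\Lambda(\cB)=\mu^{-1}\int p$.

\medskip
\noindent{\bf Assumptions:}

{\bf A1)} The mean $\mu<\infty$ is known. We can simulate from $F$, from $G$, and from the length biased law $G^*(dx)=xG(dx)/\mu$.

{\bf A2)} There are known $c>0$ and $d\ge h>0$ with $G(dx)\ge c\,dx$ on $[d-h,d+h]$. We can evaluate a function $\phi$ with values in $[0,1]$ such that
\[
\phi(x)G(dx)=c\,I(|x-d|\le h)\,dx .
\]
(If $G$ has density $g$, then $\phi=c/g$ on the interval and $\phi=0$ elsewhere.)

{\bf A3)} We can test membership in $\cB$, evaluate $p$, and simulate $V$ given $(t,V)\in\cB$. We have an integrable \emph{envelope} $\bar p\ge p$ for which we know $b=\mu^{-1}\int\bar p$ and can evaluate $\bar p$ and the inverse of $t\mapsto\int_{-\infty}^t\bar p$.

\medskip
Each operation in A1--A3 has unit cost. So do real arithmetic, comparison, integer part, $\exp$, $\log$, drawing a uniform variable, and accessing a table at an integer index. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $c,d,h,\mu$.

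\begin{theorem}\label{thm:main}
Suppose that $\mu<\infty$ and that $G(dx)\ge c\,dx$ on $[d-h,d+h]$.
\begin{itemize}
\item[(a)] A Borel set $\cB$ is stable if and only if $\Lambda(\cB)<\infty$.
\item[(b)] Under A1--A3, Algorithm 3 below returns an exact sample of $\cM\cap\cB$ at expected cost at most $C(1+b)$.
\end{itemize}
In particular, $p$ is integrable for every stable $\cB$, and when A3 holds with $\bar p=p$ the expected cost is at most $C(1+E|\cM\cap\cB|)$.
\end{theorem}

Writing down the output already costs $E|\cM\cap\cB|$, so the order cannot be improved. For the region of \cite{BD12}, $\Lambda(\mathcal{C}_\alpha)=2E|V|^{1/\alpha}/\mu$.

The plan is as follows. We cut $\cM$ into i.i.d.\ cycles that start at integers. We then place an independent cycle at \emph{every} integer and recover $\cM$ by selecting some of them. Independence lets us find the few cycles that meet $\cB$, and a short exploration decides which of these are selected.

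We choose the time unit so that $d=1$. Then $h\le1$ and $ch\le 1/2$. Put
\[
\beta=ch^2/\mu,\qquad K=\lceil 8/\beta\rceil .
\]

\subsection{Simulation of cycles}

Integers are called \emph{sites}, and the interval between two consecutive epochs is a \emph{gap}. Flag each gap of length $x$ with probability $\phi(x)$, independently. Let $I_k=[k,k+h)$. A flagged gap from a point of $I_{k-1}$ to a point of $I_k$ is a \emph{link into $k$}. Let $R$ be the set of sites into which there is a link.

To \emph{extend} from a time $x$, to the right or to the left, means to generate i.i.d.\ gaps with their flags, and marks at the new points, until a link appears.

\begin{lemma}\label{lem:ext}
There is $C_0=C_0(c,h)$ such that an extension from any $x$, in either direction, uses at most $C_0$ gaps on average and has mean length at most $\mu C_0$.
\end{lemma}

\begin{proof}
Let $r=\lceil 2/h\rceil$. The $r$-fold convolution of $c\,I(|\cdot-1|\le h)$ is continuous and positive on $(r-rh,r+rh)$, so it is at least some $c_1>0$ on $[r-1,r+1]$. Every interval of length two contains some $I_k$. Hence the $r$-th new point lies in some $I_k$ with probability at least $c_1h$. From any point of $I_k$, the next gap in either direction is a link with probability $ch$. So we may take $C_0=(r+1)/(c_1ch^2)$. The bound on the length is Wald's identity.
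\end{proof}

If $k$ and $k+L$ are consecutive elements of $R$, the \emph{cycle} $\omega$ at $k$ consists of $L$ and of the marked points in $[k,k+L)$, shifted back by $k$. We write $k+\omega$ for these points in their original position.

\medskip
\noindent\textbf{Algorithm 1 (Outputs one cycle; three versions)}
\begin{itemize}
\item[(a)] Put a marked point uniformly in $I_0$ and extend to the right. If the link goes into $L$, output $L$ and the points in $[0,L)$. Call the law of this cycle $\nu$.
\item[(b)] Given a site $n$, draw $X^*\sim G^*$ and a uniform $U$. Place a gap from $n-UX^*$ to $n+(1-U)X^*$, flag it with probability $\phi(X^*)$, and mark its ends. Extend to the right from its right end. Unless the gap is itself a link, also extend to the left from its left end. Output the cycle $(k,\omega)$ between the two links.
\item[(c)] Given $z=(t,v)$, extend from $t$ in both directions. Output the cycle $(k,\omega)$ between the two links; it contains $z$.
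\end{itemize}
By Lemma~\ref{lem:ext}, each version has expected cost $O(1)$.

\begin{lemma}\label{lem:reg}
We have $P(k\in R)=\beta$, $\nu(L=1)\ge ch$ and $\int L\,d\nu=1/\beta$. For each site $n$, the last $k\le n$ in $R$ and the successive cycles starting from it have joint law
\begin{equation}\label{eq:law}
\beta\sum_{k\le n}\delta_k\otimes\nu|_{\{k+L>n\}}\otimes\nu\otimes\nu\otimes\cdots .
\end{equation}
\end{lemma}

\begin{proof}
A link into $k$ must be the gap whose ends satisfy $x<k\le y$. These ends have law $\mu^{-1}dx\,G(dy-x)$ on $\{x<k\le y\}$, and the gaps on either side are i.i.d.\ and independent of this one. On the event that it is flagged, its ends have density $c/\mu$ on $I_{k-1}\times I_k$. Thus $P(k\in R)=\beta$, and given $k\in R$ the two ends are independent and uniform.

It follows that, given $k\in R$, the marked points and flagged gaps to the right of $k$ are independent of those to the left, and start as in Algorithm 1(a). Earlier cycles are determined by what lies to the left. Applying this at the end of each cycle shows that, given $k\in R$, the cycles from $k$ on are i.i.d.\ with law $\nu$. By Lemma~\ref{lem:ext}, $R$ is unbounded in both directions, and \eqref{eq:law} follows. Its total mass is $\beta\int L\,d\nu=1$. Finally, the first gap in Algorithm 1(a) is a link with probability $ch$.
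\end{proof}

Under the Palm law of $\cM$ at $z$, the gaps on both sides of $z$ are i.i.d. So if $E_z$ refers to the output $(k,\omega)$ of Algorithm 1(c), Campbell's formula gives, for $f\ge0$,
\begin{equation}\label{eq:camp}
\beta\sum_{k\in\Z}\int\nu(d\omega)\sum_{z\in k+\omega}f(k,\omega,z)=\int\Lambda(dz)\,E_zf(k,\omega,z).
\end{equation}
Let $H_k=\{\omega:(k+\omega)\cap\cB\ne\emptyset\}$. Taking $f=I(z\in\cB)$ shows that
\begin{equation}\label{eq:hits}
\frac{\Lambda(\cB)}{\beta C_0}\le\sum_k\nu(H_k)\le\frac{\Lambda(\cB)}{\beta}.
\end{equation}
For the lower bound, apply the strong Markov property at the first point of $k+\omega$ in $\cB$. By Lemma~\ref{lem:ext}, the cycle has on average at most $C_0$ points from there on.

\begin{lemma}\label{lem:pois}
(i) Take a Poisson process on $\cB$ with intensity $2\Lambda/\beta$. Apply Algorithm 1(c) independently to each point $z$, and keep $(k,\omega)$ if $z$ is the earliest point of $k+\omega$ in $\cB$. The result is a Poisson process with intensity $2\sum_k\delta_k\otimes\nu|_{H_k}$.

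(ii) A Poisson$(2/\beta)$ number of independent runs of Algorithm 1(b) form a Poisson process with intensity $2\sum_{k\le n}\delta_k\otimes\nu|_{\{k+L>n\}}$.
\end{lemma}

\begin{proof}
For (i), use the marking theorem and \eqref{eq:camp}, noting that each $\omega\in H_k$ has exactly one earliest point in $\cB$. For (ii), Algorithm 1(b) builds the cycle of the stationary process that covers $n$, whose law is given by \eqref{eq:law}.
\end{proof}

\subsection{An independent field of cycles}

Let $(\omega_k)_{k\in\Z}$ be i.i.d.\ with law $\nu$, with lengths $L_k$. Say that $k$ \emph{jumps over} $n$ if $k<n<k+L_k$. Let $Y_n$ be the number of sites that jump over $n$, and call $n$ a \emph{cut site} if $Y_n=0$. Then
\[
EY_n=\sum_{j\ge1}\nu(L>j)\le\frac1\beta,\qquad
\eta:=P(Y_n=0)=\prod_{j\ge1}\nu(L\le j)\ge(ch)^{2/\beta}.
\]
The last bound holds because $\nu(L>j)\le1-ch$ and, by concavity, $\log(1-x)\ge2x\log(ch)$ for $0\le x\le1-ch$.

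By the ergodic theorem the cut sites are unbounded in both directions. An orbit of $k\mapsto k+L_k$ passes through every cut site to the right of its starting point. Hence the orbits of the cut sites merge into a single two sided orbit $R'$, as in \cite{BS}. It satisfies
\begin{equation}\label{eq:rule}
n\in R'\iff\text{no }k\in R'\text{ jumps over }n .
\end{equation}

\begin{lemma}\label{lem:field}
The point process $\cM'=\bigcup_{k\in R'}(k+\omega_k)$ has the law of $\cM$, and $P(k\in R')=\beta$.
\end{lemma}

\begin{proof}
The event $\{k\in R'\}$ depends only on $(\omega_j)_{j<k}$, and its probability $\beta'$ does not depend on $k$. Given this event, the cycles along $R'$ from $k$ on are i.i.d.\ with law $\nu$. So \eqref{eq:law} holds for $R'$ with $\beta'$ in place of $\beta$, and comparing total masses gives $\beta'=\beta$. Thus $\cM'$ and $\cM$ have the same law on $[n,\infty)\times\R$ for every $n$.
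\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $\Lambda(\cB)<\infty$, then $\cB$ is clearly stable. Suppose that $\Lambda(\cB)=\infty$. By \eqref{eq:hits}, $\sigma_n=\sum_{|k|\le n}\nu(H_k)\to\infty$. Let $Z_n$ count the sites $|k|\le n$ with $k\in R'$ and $\omega_k\in H_k$. Then $EZ_n=\beta\sigma_n$. Dropping the condition $k\in R'$ gives $EZ_n^2\le\sigma_n+\sigma_n^2$. By the Paley--Zygmund inequality,
\[
\liminf_n P(Z_n\ge\beta\sigma_n/2)\ge\beta^2/4 .
\]
So $\cM'\cap\cB$ is infinite with positive probability.
\end{proof}

Suppose now that certain sites are designated as \emph{roots}, and that whether $k$ is a root is determined by $k$ and $\omega_k$. The \emph{clan} $\cA$ is the smallest set that contains the roots and contains every site that jumps over one of its members. By \eqref{eq:rule}, the cycles of a finite clan determine which of its members lie in $R'$. The clan may be spread over a very long stretch of time, but it has few members.

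\begin{lemma}\label{lem:clan}
We have
\[
E|\cA|\le\eta^{-1}E(\text{number of roots}),\qquad E\sum_{n\in\cA}Y_n\le\beta^{-1}E|\cA| .
\]
\end{lemma}

\begin{proof}
A site $n$ is in $\cA$ exactly when there is a chain $n=n_0<\dots<n_j$, $j\ge0$, ending at a root, in which each $n_i$ with $i<j$ jumps over $n_{i+1}$. This event depends on $(\omega_k)_{k\ge n}$, whereas $Y_n$ depends on $(\omega_k)_{k<n}$. They are therefore independent. This gives the second inequality, and also
\[
E|\{n\in\cA:Y_n=0\}|=\eta\,E|\cA| .
\]
In a chain as above, every site of $(n,n_j]$ is jumped over. So a cut site in $\cA$ is the last cut site at or before some root. Hence $\cA$ contains no more cut sites than there are roots.
\end{proof}

\subsection{Simulation of rare cycles}

We need to find, among infinitely many sites, all those whose cycle has a given rare property. Let $\mathcal{S}$ be a set of sites. For $k\in\mathcal{S}$, let $D_k$ and $E_k$ be disjoint sets of cycles such that
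\[
\nu(D_k\cup E_k)\le1/4,\qquad\sum_{k\in\mathcal{S}}\nu(E_k)<\infty .
\]
Assume that membership of a cycle in these sets can be tested at a cost proportional to its number of points. The values $\nu(D_k)$ and $\nu(E_k)$ are not known.

We use Huber's theorem \cite[Theorem 1]{Hub}: if $a>1$, $\epsilon>0$ and $a\theta\le1-\epsilon$, then a coin with success probability $a\theta$ can be produced, without knowing $\theta$, from at most $9.5a/\epsilon$ flips of a $\theta$-coin on average. His algorithm does a bounded amount of other work per flip. We take $a=2$ and $\epsilon=1/2$.

\medskip
\noindent\textbf{Algorithm 2 (Given a Poisson process with intensity $2\sum_{k\in\mathcal{S}}\delta_k\otimes\nu|_{E_k}$, outputs at most one cycle per site)}
\begin{itemize}
\item[Step 1.] Treat each point $(k,\omega)$ independently as follows. Draw a uniform $U$ and an integer $M$ with $P(M=j)=2^{-j-1}$, $j\ge0$. Put $\theta=\nu(D_k)+U\nu(E_k)$. Flip $M$ independent $2\theta$-coins, and retain the point if they all succeed.
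\item[Step 2.] At each site with a retained point, output one of these points, chosen uniformly.
\end{itemize}
To flip a $\theta$-coin, draw a fresh $\omega'\sim\nu$ and a fresh uniform $U'$. Declare success if $\omega'\in D_k$, or if $\omega'\in E_k$ and $U'\le U$.

\begin{lemma}\label{lem:search}
Let $\omega_k\sim\nu(\cdot\mid D_k^c)$, $k\in\mathcal{S}$, be independent. The output of Algorithm 2 has the law of $\{(k,\omega_k):\omega_k\in E_k\}$. The expected cost per input point is $O(1)$.
\end{lemma}

\begin{proof}
Put $x=\nu(D_k)$ and $y=\nu(E_k)$. Given $U$, a point at $k$ is retained with probability $E[(2\theta)^M\mid U]=1/(2(1-\theta))$, whatever its cycle. So the number retained at $k$ is Poisson with mean
\[
y\int_0^1\frac{du}{1-x-uy}=\log\frac{1-x}{1-x-y}.
\]
It is positive with probability $y/(1-x)=\nu(E_k\mid D_k^c)$, and in that case the chosen cycle has law $\nu(\cdot\mid E_k)$. Different sites are independent. For the cost, use $EM=1$, Huber's bound, Lemma~\ref{lem:ext} and Wald's identity.
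\end{proof}

\subsection{Simulation of $\cM\cap\cB$}

For the integers $i\ge1$ with $i\beta/8<b$, let $t_i$ solve $\mu^{-1}\int_{-\infty}^{t_i}\bar p=i\beta/8$. Call a site $k$ \emph{heavy} if $[k,k+K]$ contains some $t_i$, and \emph{light} otherwise. There are at most $8(K+1)b/\beta$ heavy sites, and they can be listed in order at cost $O(1+b)$. For light $k$, Markov's inequality and \eqref{eq:camp} give
\begin{equation}\label{eq:light}
\nu(H_k\cup\{L>K\})\le\nu(L>K)+\beta^{-1}\Lambda\big(\cB\cap([k,k+K]\times\R)\big)\le\tfrac18+\tfrac18=\tfrac14 .
\end{equation}
A site $k$ is a root if it is heavy or if $\omega_k\in H_k$. Set
\[
D_k(n)=H_k\cup\{k+L>n\},\qquad D_k(\infty)=H_k .
\]
A site is \emph{drawn} once the algorithm has assigned it a cycle. No site jumps over $\infty$.

\medskip
\noindent\textbf{Algorithm 3 (Outputs $\cM\cap\cB$)}
\begin{itemize}
\item[Step 1.] Draw $\omega_k\sim\nu$ at every heavy site.
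\item[Step 2.] Generate the process of Lemma~\ref{lem:pois}(i) and delete its points at heavy sites. Apply Algorithm 2 with $D_k=\emptyset$ and $E_k=H_k$, and assign the cycles it returns to their sites. The sites drawn so far are the roots. Sort them and set $m=\infty$.
\item[Step 3.] Let $n$ be the largest drawn site below $m$ that is a root or jumps over $m$. If there is none, go to Step 6.
\item[Step 4.] For every undrawn $k\in[n-K,n)$, draw $\omega_k\sim\nu(\cdot\mid D_k(m)^c)$ by rejection from $\nu$.
\item[Step 5.] Generate the process of Lemma~\ref{lem:pois}(ii) at $n$. Keep the points $(k,\omega)$ for which $k<n-K$, $k$ is undrawn and $\omega\notin D_k(m)$. Apply Algorithm 2 with $D_k=D_k(m)$ and $E_k=D_k(n)\setminus D_k(m)$, and assign the cycles it returns. Set $m=n$ and go to Step 3.
\item[Step 6.] Set $e=-\infty$ and run through the sites chosen in Step 3 in increasing order. Whenever $n\ge e$, output $(n+\omega_n)\cap\cB$ and set $e=n+L_n$.
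\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Exactness.} Consider the following exploration of an actual i.i.d.\ field. First reveal the cycles of the roots. Then choose $n$ as in Step 3, and reveal the cycles of all sites in $[n-K,n)$ and of all sites that jump over $n$. Set $m=n$ and repeat.

We claim that whenever a new $n$ is about to be chosen, the unrevealed sites $k<m$ are light and satisfy $k<m-K$, and that, given the history, their cycles are independent with laws $\nu(\cdot\mid D_k(m)^c)$. This is true for $m=\infty$. The next site $n$ is a function of the history. What the next round learns about an unrevealed $k<n$ is a function of $\omega_k$ alone, so the conditional law remains a product. A site $k<n$ that stays unrevealed satisfies $k<n-K$, and we have learned exactly that $\omega_k\notin D_k(n)$. This proves the claim by induction.

For light $k<n-K$ we have $D_k(n)\subset H_k\cup\{L>K\}$. Hence \eqref{eq:light} supplies the hypothesis of Lemma~\ref{lem:search} in Steps 2 and 5, and shows that each trial in Step 4 succeeds with probability at least $3/4$. By Lemmas~\ref{lem:pois} and \ref{lem:search}, Steps 1--5 reproduce the law of the exploration.

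Suppose that $m=\infty$ or $m\in\cA$, and that all members of $\cA$ in $[m,\infty)$ have been chosen. The largest member below $m$ is either a root or jumps over a member in $[m,\infty)$, and in the latter case it jumps over $m$. Conversely, roots and sites that jump over $m$ belong to $\cA$, and they have all been revealed. So Step 3 lists $\cA$ in decreasing order. By \eqref{eq:hits} and Lemma~\ref{lem:clan},
\begin{equation}\label{eq:size}
E|\cA|\le\eta^{-1}\big(8(K+1)b+\Lambda(\cB)\big)/\beta\le Cb .
\end{equation}
In particular the algorithm stops.

Every site that jumps over a member of $\cA$ is in $\cA$, and $k+L_k$ increases along $R'$. So, by \eqref{eq:rule} and induction, Step 6 accepts exactly the sites of $\cA\cap R'$. Every cycle that meets $\cB$ belongs to a root. The output is therefore $\cM'\cap\cB$, which has the required law by Lemma~\ref{lem:field}.

\emph{Cost of Steps 1 and 2.} Step 1 costs $O(1+b)$ on average. In Step 2, generate a Poisson process with rate $2\bar p(t)/(\beta\mu)$ in increasing order of time, by inverting its cumulative rate at the partial sums of unit exponentials. Keep each time with probability $p(t)/\bar p(t)$ and give it a mark using A3. This yields the Poisson process on $\cB$ at expected cost $O(1+b)$. Each of its points then costs $O(1)$ on average.

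To sort, apply insertion sort by site to all the cycles grown from these points. The cost is the number of cycles plus the number of inversions. If times $t<t'$ have sites $k>k'$, then $t\in(k',t')$. The times have rate at most $2/(\beta\mu)$, and $t'-k'$ has mean at most $\mu C_0$ by Lemma~\ref{lem:ext}. By the Mecke formula, the expected number of inversions is at most $4C_0\Lambda(\cB)/\beta^2$. Merging with the heavy sites takes linear time.

\emph{Cost of Steps 3--6.} There are $|\cA|$ rounds. Given the history, the sampling in one round has expected cost $O(1)$: Step 4 treats at most $K$ sites, and Step 5 starts from a Poisson$(2/\beta)$ number of cycles. A table records which sites are drawn.

To carry out Step 3, keep a pointer into the sorted roots and a list of the drawn non-roots below the current site. After the round at $n$, each site in this list either lies in $[n-K,n)$ or jumps over $n$. So scanning and pruning the list costs $O(K+Y_n)$. By Lemma~\ref{lem:clan} and \eqref{eq:size}, the total expected cost of Steps 3--5 is $O(1+b)$. Step 6 only rereads cycles that have already been generated.
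\end{proof}

\section{Application to the infinite server queue}\label{sec:inf}

Let the marks be nonnegative service times, write $\overline F=1-F$, and let customer $n$ arrive at time $A_n/s$. In this section we assume A1 and A2. Since $G$ is fixed, the constants do not depend on $s$ or $F$.

\subsection{The steady state}

The state at time zero consists of the age $|A_{-1}|/s$ of the arrival process and the residual service times $v-|t|/s$ of the points of $\cM$ in
\[
\cB=\{(t,v):t\le0,\ v>|t|/s\}.
\]

\begin{corollary}\label{cor:state}
Suppose that we can evaluate $\overline F$ and simulate $V$ given $V>y$. The stationary state can then be sampled exactly at expected cost at most
\begin{itemize}
\item[(a)] $C(1+sEV/\mu)$, if $EV<\infty$ is known and we can invert $y\mapsto\int_0^y\overline F$;
\item[(b)] $C\big(1+s\,w^{1/q}\,q/(\mu(q-1))\big)$, if we know $q>1$ and $w$ with $EV^q\le w$.
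\end{itemize}
\end{corollary}

\begin{proof}
Here $p(t)=\overline F(|t|/s)$ for $t\le0$, and $p(t)=0$ for $t>0$. In (a) take $\bar p=p$. In (b) take $\bar p(t)=\min\{1,w(|t|/s)^{-q}\}$ for $t\le0$. This is an envelope by Markov's inequality, its integral is $sw^{1/q}q/(q-1)$, and its primitive can be inverted in closed form.

To obtain the age, declare the site $-1$ heavy as well, which adds at most one root. The site $k\in R'$ with $k\le-1<k+L_k$ then belongs to the clan, and its cycle contains the last arrival before time zero.
\end{proof}

\noindent{\bf Remark:} Corollary~\ref{cor:state} remains true, with $C$ depending on $G$, if instead of A2 the law $G$ is arithmetic with known span $\delta$ and has a known atom of known mass $c$. Scale time so that this atom is at $1$. Draw the uniform phase of the lattice that carries $N$, and shift that lattice to $\delta\Z$. Take $I_k=\{k\}$, flag every gap, replace $dt$ in $\Lambda$ by $\delta$ times counting measure, and in Algorithm 1(b) choose the right end uniformly from $n,n+\delta,\dots,n+X^*-\delta$. Then $\beta=c\delta/\mu$ and $\nu(L=1)=c$, so $\eta>0$. Lemma~\ref{lem:ext} holds because the walk modulo one is irreducible on a finite set. Extend the envelope by the value one for a time $\delta$ after the observation time. The $t_i$ and the Poisson times are generated from it and rounded down to the lattice before thinning, which is valid because $p$ is nondecreasing up to the observation time. The rest of the proof is unchanged.

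\medskip
For comparison, let $J$ be the largest $j\ge0$ such that customer $-(j+1)$ is present at time zero, with $J=0$ if the system is empty. A method that generates all arrivals back to the oldest customer costs at least $EJ$. By the strong law there is a constant $a$ such that, with probability at least $1/2$, $|A_{-j}|\le aj$ for all $j\geq1$. Hence, for $n\ge1$,
\begin{equation}\label{eq:J}
P(J\ge n)\ge\frac12\Big(1-\exp\Big(-\sum_{j>n}\overline F(aj/s)\Big)\Big).
\end{equation}
Summing over $n$ shows that $EJ=\infty$ if $EV^2=\infty$, and that $EJ$ is at least of order $s\log s$ for exponential service times. So the bounds of Corollary~\ref{cor:state} cannot be reached by a sharper analysis of the algorithms of \cite{BD12,BD15}.

\subsection{The departure process}

The customers who leave during $(0,T]$ are the points of $\cM$ in the strip $\cB=\{(t,v):0<t/s+v\le T\}$. Its intensity is $sT/\mu$ for every service law.

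\begin{corollary}
Let $F$ be any law on $[0,\infty)$ for which we can evaluate $F$ and $F^{-1}$. The stationary departures in $(0,T]$, together with their arrival times, can be sampled exactly at expected cost at most $C(1+sT/\mu)$.
\end{corollary}

\begin{proof}
Put $y=-t/s$, so that $p(t)=F(y+T)-F(y)$. Conditional marks are obtained by inversion. For $(j-1)T\le y<jT$, $j\in\Z$, use the envelope $F((j+1)T)-F((j-1)T)$. As a function of $y$ it has integral $2T$, so $b=2sT/\mu$. Its primitive in $y$ is piecewise linear and equals $T\big(F(jT)+F((j+1)T)\big)$ at $jT$. For $0<u<1$, the level $2Tu$ is therefore reached in $[(j-2)T,jT]$, where $j=\lceil F^{-1}(u)/T\rceil$. So the primitive can be inverted by inspecting two linear pieces, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{The need for a condition on the interarrival law}\label{sec:nec}

Recall that $G$ is \emph{spread out} if some convolution power of $G$ has a nonzero absolutely continuous part. A2 implies this.

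Call a randomized algorithm \emph{local} if it learns about $\cB$ only by being told $\Lambda(\cB)$ and by reading the whole of $\cB\cap((-\infty,T]\times\R)$ for values of $T$ of its choice. It must stop after finitely many readings almost surely. It may know $G$ and $F$ completely and has unlimited computing power. Each request in A3 with $\bar p=p$ can be answered by finitely many readings, so Algorithm 3 is local.

\begin{theorem}\label{thm:conv}
Suppose that $G$ has finite mean and is not spread out. Then no local algorithm samples $\cM\cap\cB$ exactly for all stable regions $\cB$. This is so even for the regions $W\times\R$, where $W\subset[0,\infty)$ is a locally finite union of intervals with finite total length.
\end{theorem}

\begin{proof}
Suppose that there is such an algorithm, and run it on $W=\bigcup_{j\ge0}[j,j+2^{-j})$. In this proof $|\cdot|$ denotes Lebesgue measure. Let $\mathcal{E}_T$ be the event that the algorithm neither reads nor outputs anything beyond time $T$. For $I\subset[0,1)$, let $\lambda_T(I)$ be the expectation of the number of output times in $I$ multiplied by the indicator of $\mathcal{E}_T$. By exactness and monotone convergence, $\lambda_T([0,1))\to1/\mu$. Fix $T\ge1$ with $\lambda_T([0,1))\ge1/(2\mu)$.

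Let $S_n$ be a sum of $n$ independent interarrival times, with $n$ so large that $P(S_n>T)>3/4$. The law of $S_n$ is singular. So there is a compact null set $\Gamma\subset(T,\infty)$ with $P(S_n\in\Gamma)\ge3/4$. Choose an integer $m$ with
\[
|\Gamma+[0,1/m]|\le|W\cap(T,\infty)| .
\]
One of the intervals $I=[i/m,(i+1)/m)$, $0\le i<m$, satisfies $\lambda_T(I)\ge|I|/(2\mu)$. The set $I+\Gamma$ is a finite union of intervals in $(T,\infty)$. Hence there is a set $W'$ of the allowed form that agrees with $W$ on $[0,T]$, contains $I+\Gamma$, and has $|W'|=|W|$.

Run the algorithm on $W'$ with the same randomness. On $\mathcal{E}_T$ the two runs coincide, and the output has no time in $I+\Gamma$. Exactness for $W'$ then gives
\[
E\big[N(I);\,N(I+\Gamma)=0\big]\ge\lambda_T(I)\ge\frac{|I|}{2\mu}.
\]
But by Campbell's formula the left side is at most $\mu^{-1}|I|\,P(S_n\notin\Gamma)\le|I|/(4\mu)$. This is a contradiction.
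\end{proof}

Theorems~\ref{thm:main} and \ref{thm:conv} leave open the laws that are spread out but dominate no multiple of Lebesgue measure on an interval.

The region of the infinite server queue can be sampled for every $G$ with finite mean \cite{BD15}. Our last result shows that linear cost is nevertheless impossible in general, if $G$ is accessed only by sampling.

\begin{proposition}
Let $G_0\ne G_1$ be laws with support $\{1,\sqrt2,\sqrt3\}$ and equal means, and let $EV<\infty$. Consider an algorithm that is not told which of the two laws is in force and can learn about it only through draws from $G$ and $G^*$. Suppose that, under both laws, it returns an exact sample of $A_{-1}$ together with the arrival times of the customers present at time zero. Then its expected number of draws under $G_0$ is at least $a_1E_0J-a_2$, where $a_1,a_2>0$ depend only on $G_0$ and $G_1$.
\end{proposition}

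\begin{proof}
Let $\mathrm{KL}$ denote relative entropy. Let $\ell_n$ be the log likelihood ratio of $G_0$ to $G_1$ for the $n$ gaps to the left of $A_{-1}$. The output determines the sum of the first $J$ of these gaps. Since $1,\sqrt2,\sqrt3$ are rationally independent, it determines how many have each length. So $f=\ell_J-2\log(J+1)$ is a function of the output, and
\[
E_1e^f\le\sum_{n\ge0}(n+1)^{-2}E_1e^{\ell_n}<2 .
\]
Put $\kappa=\mathrm{KL}(G_0\|G_1)/2$. By Hoeffding's inequality, $\xi=\sup_{n\ge0}\{\kappa n+2\log(n+1)-\ell_n\}$ is integrable under $G_0$, and $f\ge\kappa J-\xi$. By the Donsker--Varadhan inequality, the relative entropy between the two laws of the output is at least $\kappa E_0J-E_0\xi-\log2$.

On the other hand, by the chain rule and data processing, this relative entropy is at most $\max\{\mathrm{KL}(G_0\|G_1),\mathrm{KL}(G_0^*\|G_1^*)\}$ times the expected number of draws under $G_0$.
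\end{proof}

By \eqref{eq:J}, such an algorithm needs at least of order $s\log s$ draws for exponential service times, and infinitely many on average if $EV^2=\infty$.

\end{document}
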